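\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}
\title{\textbf{A Note on the Approximation Power of GHHs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives sharp rates for approximating a continuous piecewise linear (CPWL) function by generalized hinging hyperplanes (GHH) whose order is too small to represent it. Known lower bounds on the order rule out exact representation, but do not quantify the error on a bounded domain. We prove that for \emph{every} CPWL function that needs hinges of order $m$, and every $1\le k<m$, a sum of $N$ hinges of order $k$ has $L^2$ error at least $cN^{-(m+2)/(2(m-k))}$, with no restriction on the weights. Hinges attain this rate when $4k<3m-2$, and attain it up to a logarithmic factor when $4k=3m-2$. The lower bound holds even for sums of $N$ arbitrary functions of $k$ linear forms, and in that model it is sharp for all $k<m$. We also show, for all $1\le k<n$, that approximating any nonzero $f\in L^2(\R^n)$ to a fixed relative accuracy on $[-R,R]^n$ takes $\Theta(R^{n-k})$ hinges of order $k$. The lower bounds come from a key lemma on band-limited functions that vanish on a union of subspaces.
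\end{abstract}

\section{Introduction}
We study how well generalized hinging hyperplanes approximate a piecewise linear function that they cannot represent exactly. We first recall the two notions and what is known about them.

\subsection{Continuous Piecewise Linear (CPWL) Functions}
CPWL functions are the functions computed by ReLU and maxout networks.

\begin{defn}[CPWL function]
A continuous function $f:\R^n\to\R$ is CPWL if $\R^n$ is a finite union of polyhedra on each of which $f$ is affine.
\end{defn}

The gradient of a CPWL function $F$ on $\R^m$ is piecewise constant, so we can take its iterated jumps. A \emph{full flag} $\mathcal H$ is a chain $\R^m=H_0\supset H_1\supset\dots\supset H_m$ in which $H_i$ is an oriented affine hyperplane of $H_{i-1}$. Take the jump of $\nabla F$ across $H_1$, then the jump of the resulting function on $H_1$ across $H_2$, and so on. This ends in a vector $J_F(\mathcal H)\in\R^m$. It is linear in $F$, and it is nonzero for only finitely many $\mathcal H$ \cite[Section II]{KPS}.

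\subsection{Generalized Hinging Hyperplanes (GHH)}

\begin{defn}[Hinge, order]
A $k$-order hinge is a function $\pm\max\{l_0,\dots,l_k\}$ with affine $l_i$, not necessarily distinct. A $k$-HH with $N$ terms is a sum of $N$ such hinges. The order of a CPWL function $f$ on an open set $\Omega$ is the least $m$ such that $f$ agrees on $\Omega$ with an $m$-HH.
\end{defn}

\begin{thm}[Wang and Sun \cite{WS}]\label{thm:ws}
Every CPWL function on $\R^n$ is an $n$-HH.
\end{thm}

Lu \cite{Lu} proved that the pyramid $\max\{0,1-\|x\|_\infty\}$ is not an $(n-2)$-HH. Hertrich et al.\ \cite{HBDS} and Koutschan et al.\ \cite{KMPS} closed the remaining gap by showing that $\max\{0,x_1,\dots,x_n\}$ is not an $(n-1)$-HH. Koutschan, Ponomarchuk and Schicho then determined the order of every CPWL function on the whole space. We use one case of their theorem.

\begin{thm}[from Theorem III.5 in \cite{KPS}]\label{thm:kps}
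A CPWL function $F$ on $\R^m$ is an $(m-1)$-HH if and only if $J_F(\mathcal H)=0$ for every full flag $\mathcal H$.
\end{thm}

Call a $j$-order hinge \emph{proper} if the linear parts of $l_1-l_0,\dots,l_j-l_0$ are independent, and call $\{l_0=\dots=l_j\}$ its \emph{apex}. An improper $j$-order hinge is a $(j-1)$-HH, by Theorem \ref{thm:ws} in a lower dimension. A proper one has order $j$ on every open set meeting its apex. Indeed, a representation near a point of the apex becomes a global one, by homogeneity, once the arguments that are not maximal at that point are discarded, and then \cite{HBDS,KMPS} apply. For example, near $(1,\dots,1)$ the pyramid equals $\max\{1,x_1,\dots,x_n\}-\max\{x_1,\dots,x_n\}$, so it has order $n$ on every open set containing that point.

Exact representation is therefore understood. However, $1$-HHs are already dense in the continuous functions on a compact set \cite{Br}, and the results above do not say how many terms a given accuracy costs. We show that if $f$ has order $m$ on a bounded open convex set and $1\le k<m$, then every $k$-HH with $N$ terms has $L^2$ error at least $cN^{-\alpha}$, where
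\begin{equation}\label{eq:alpha}
\alpha=\alpha(m,k)=\frac{m+2}{2(m-k)}=\frac12+\frac{k+2}{2(m-k)} .
\end{equation}
This is the exact rate when $\alpha<2$. For all $k<m$ it is the exact rate for sums of arbitrary functions of $k$ linear forms (Theorem \ref{thm:main}). The exponent depends on $f$ only through its order, and does not depend on the ambient dimension.

The closest quantitative results are the following. Safran, Reichman and Valiant \cite{SRV} proved polynomial width lower bounds for approximating the maximum with one hidden layer, which corresponds to $k=1$, assuming exponentially bounded weights. Maiorov \cite{Ma} for $k=1$, and Geuchen et al.\ \cite{GSSV} for all $k$, found the worst-case rate $N^{-r/(n-k)}$ for functions of $k$ linear forms over a Sobolev ball of smoothness $r$. A worst-case rate gives no lower bound for a prescribed function, and a non-affine CPWL function has fewer than $3/2$ derivatives in $L^2$, so their upper bound does not give \eqref{eq:alpha} either. For $k=1$, radial targets were treated in \cite{Os,KLM}, and the exponent \eqref{eq:alpha} is the one known from approximating a ball by zonotopes \cite{BLM}.

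\section{Main Result}
After subtracting an affine function, a $k$-order hinge depends on only $k$ linear forms. Like Lu's argument \cite{Lu}, our lower bound uses only this low dimensionality of the approximating terms.

\begin{defn}[$k$-dimensional function]
A function on $\R^n$ is $k$-dimensional if it has the form $\phi(Ax)$, where $A\in\R^{k\times n}$ and $\phi:\R^k\to\R$ is Borel and bounded on bounded sets.
\end{defn}

Throughout, $k\ge1$. Collecting the affine parts shows that a $k$-HH with $N$ terms is a sum of $N+1$ $k$-dimensional functions. We write $\hat u(\xi)=\int u(x)e^{-ix\cdot\xi}dx$, call the support of $\hat u$ the \emph{spectrum} of $u$, and denote the Schwartz space by $\mathcal S$. The symbols $\lesssim$ and $\asymp$ hide positive constants that do not depend on $N$ or on the approximant.

\subsection{The Lower Bound}
The spectrum of $\phi(Ax)$ lies in the row space of $A$, a fact used for network lower bounds by Eldan and Shamir \cite{ES}. Polynomials vanishing on these row spaces govern the density of such sums, as shown by Lin and Pinkus \cite{LP}. Our key lemma counts these polynomials to build a Fourier multiplier that removes $N$ given subspaces and little else.

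\begin{lem}\label{lem:key}
Let $V_1,\dots,V_N\subset\R^n$ be linear subspaces of dimension at most $k<n$, where $N\ge 1$, and let $\lambda\ge1$. There is a continuous $M:\R^n\to[0,1]$ with spectrum in $[-4,4]^n$ that vanishes on every $V_i$ and satisfies
\begin{equation}\label{eq:key}
\int_{[-\lambda,\lambda]^n}(1-M)\le C_nN\lambda^k .
\end{equation}
\end{lem}

\begin{proof}
Put $d=\lceil\lambda\rceil$ and $w(\xi)=\prod_{i=1}^n\sinc(\xi_i/d)^{2d}$, where $\sinc u=\sin u/u$. Let $\mathcal P$ be the space of real polynomials of degree at most $d$. Its dimension is $D=\binom{d+n}{n}\ge d^n/n!$. For $p\in\mathcal P$, the function $pw$ lies in $L^2$ and has spectrum in $[-2,2]^n$.

We first show that these functions are concentrated. By expansion in Legendre polynomials, a univariate polynomial $q$ of degree at most $d$ satisfies $|q(u)|\le C^d|u|^d\|q\|_{L^2[-1,1]}$ for $|u|\ge1$, with $C$ absolute. Also $|\sinc u|\le1/|u|$, and $\sinc\ge1/2$ on $[-1,1]$. Hence for $T\ge1$,
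\[
\int_{|u|>T}q^2\sinc^{4d}\le 2C^{2d}16^dT^{-d}\int_\R q^2\sinc^{4d}.
\]
Fix an absolute $T$ that makes the factor on the right at most $2^{-d}$. Applying this in each coordinate gives
\begin{equation}\label{eq:tail}
\int_{\|\xi\|_\infty>Td}(pw)^2\le n2^{-d}\int_{\R^n}(pw)^2\qquad(p\in\mathcal P).
\end{equation}

For $\zeta\in\R^n$ let $W_\zeta=\{p\,w(\cdot-\zeta):p\in\mathcal P\}\subset L^2$, and let $Z_\zeta$ be the subspace in which $p$ vanishes on all the $V_i$. The codimension $r$ of $Z_\zeta$ in $W_\zeta$ does not depend on $\zeta$, and $r\le N\binom{d+k}{k}$. For either space $Y$, let $K_Y$ be the sum of the squares of an orthonormal basis. It is independent of the basis and has integral $\dim Y$. Since $\mathcal P$ is translation invariant, $K_{W_\zeta}(\xi)=K(\xi-\zeta)$ with $K=K_{W_0}$. Moreover $0\le K_{Z_\zeta}\le K_{W_\zeta}$, and the difference has integral $r$. Define
\[
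M(\xi)=\frac1D\int_{\R^n}K_{Z_\zeta}(\xi)\,d\zeta .
\]
Then $0\le M\le1$, and $M=0$ on every $V_i$. The Gram--Schmidt process shows that $K_{Z_\zeta}(\xi)$ is jointly continuous in $(\xi,\zeta)$. Substituting $\zeta=\xi-\zeta'$ and dominating by $K(\zeta')$ shows that $M$ is continuous. Each $K_{Z_\zeta}$ has spectrum in $[-4,4]^n$, so $M$ does too, by Fubini's theorem.

Finally,
\[
\int_{[-\lambda,\lambda]^n}(1-M)=\frac1D\int_{\R^n}\int_{[-\lambda,\lambda]^n}(K_{W_\zeta}-K_{Z_\zeta})(\xi)\,d\xi\,d\zeta .
\]
The region $\|\zeta\|_\infty\le(T+1)d$ contributes at most $(2(T+1)d)^nr/D\lesssim N\lambda^k$. On the remaining region $\|\xi-\zeta\|_\infty>Td$, so by \eqref{eq:tail} it contributes at most $(2d)^nn2^{-d}\lesssim1$.
\end{proof}

We use the lemma as follows. Let $g=\sum_{i=1}^N\phi_i(A_ix)$ and let $V_i$ be the row space of $A_i$. For $\varphi\in C_c^\infty$ define $\psi$ by $\hat\psi=M\hat\varphi$. Then $\psi$ is smooth and supported in $\operatorname{supp}\varphi+[-4,4]^n$. The image of the measure $\psi\,dx$ under $A_i$ has Fourier transform $\hat\psi\circ A_i^\top=0$, so it is the zero measure. Therefore
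\begin{equation}\label{eq:orth}
\int g\,\overline\psi=0,
\end{equation}
however large the $\phi_i$ are. The next lemma describes the part of the target that such a test function detects.

\begin{lem}\label{lem:germ}
Let $f$ have order $m\ge2$ on an open convex set $\Omega\subset\R^n$. There are orthonormal coordinates $(y,z)\in\R^m\times\R^{n-m}$ centered at a point of $\Omega$, and a positively homogeneous CPWL function $F$ on $\R^m$, such that $f(y,z)-F(y)$ is affine near the origin. Moreover $Q\hat F=P$ as distributions, for nonzero homogeneous polynomials $P,Q$ with $\deg Q-\deg P=m+1$.
\end{lem}

\begin{proof}
Represent $f$ on $\Omega$ by an $m$-HH and group the proper $m$-order hinges by apex. This gives $f=f_0+\sum_Lf_L$ on $\Omega$. Here $f_0$ is an $(m-1)$-HH, $L$ runs over finitely many distinct flats of codimension $m$, and $f_L$ is a sum of hinges $\pm\max\{0,a_1,\dots,a_m\}$ with apex $L$. In coordinates where $L=\{y=0\}$ we have $f_L=F_L(y)$ with $F_L$ positively homogeneous.

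If $L$ misses $\Omega$, convexity lets us choose the coordinates so that $y_m>0$ on $\Omega$. There $F_L(y)=y_mF_L(y_1/y_m,\dots,y_{m-1}/y_m,1)$, which is an $(m-1)$-HH by Theorem \ref{thm:ws} in dimension $m-1$. Since $f$ has order $m$, there must be an $L$ that meets $\Omega$ and for which $F_L$ is not an $(m-1)$-HH.

Choose the origin in $L\cap\Omega$ generically, so that any two affine functions of the representation that agree at the origin agree on all of $L$. Near the origin, each hinge involves only the arguments that are maximal at the origin, and their differences are linear functions of $y$. A hinge outside $f_L$ has at most $m$ such arguments, since otherwise its apex would be $L$. So near the origin $f$ is an affine function plus $F(y)$, where $F-F_L$ is a positively homogeneous $(m-1)$-HH. In particular $F$ is not an $(m-1)$-HH.

Almost everywhere, $F$ is a finite sum of terms $\ell\mathbf 1_C$ with $\ell$ linear and $C$ a simplicial cone. Differentiating such a term twice along each generator of $C$ leaves a distribution supported at the origin. Let $v_1,\dots,v_q$ list all generators of all the cones twice, and put $Q(\xi)=\prod_j(iv_j\cdot\xi)$. Then $\partial_{v_1}\cdots\partial_{v_q}F$ is supported at the origin, so $P=Q\hat F$ is a polynomial. It is homogeneous of degree $q-m-1$, because $\hat F$ is homogeneous of degree $-m-1$.

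Suppose $P=0$. Integrating along the $v_j$ gives $\Delta_{v_1}\cdots\Delta_{v_q}F=0$, where $\Delta_vF=F(\cdot+v)-F$. By Theorem \ref{thm:kps} there is a full flag $\mathcal H$ for which $J(x)=J_F(\mathcal H+x)$ is not identically zero. This function has finite support, and $\Delta_{v_1}\cdots\Delta_{v_q}J=0$ by linearity. We conclude with the differencing argument of Petrov and Lu \cite{Lu}. A nonzero function of finite support is not periodic, so each $\Delta_{v_j}$ maps it to another nonzero function of finite support. This is a contradiction.
\end{proof}

\begin{lem}\label{lem:lower}
Let $f$ have order $m>k$ on an open convex set $\Omega$, and let $1\le p\le2$. Every sum $g$ of $N\ge1$ $k$-dimensional functions satisfies
\[
\|f-g\|_{L^p(\Omega)}\gtrsim N^{-\frac{1+m/p}{m-k}} .
\]
\end{lem}

\begin{proof}
Take $F,P,Q$ from Lemma \ref{lem:germ}. Restrict to the slices $z=\text{const}$ of a small box around the origin, absorb the affine part into one more term of $g$, and rescale using the homogeneity of $F$. By Fubini's theorem it suffices to prove the bound for $F$ on $[-5,5]^m$.

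Fix a nonzero smooth $\chi$ supported in $[-1,1]^m$ with $\hat\chi\ge0$. Define $\varphi$ by $\hat\varphi=\overline QP\hat\chi$, so that $\varphi$ is also supported in $[-1,1]^m$. The function $h=|P|^2\hat\chi$ is bounded, nonnegative, analytic and nonzero, so $a=\int_{[-1,1]^m}h>0$.

For $\lambda\ge1$ take $M$ from Lemma \ref{lem:key} for the row spaces in $g$, and put $\hat\psi(\xi)=M(\xi)\hat\varphi(\xi/\lambda)$. Then $\psi$ is smooth and supported in $[-5,5]^m$. By \eqref{eq:orth}, the identity $Q\hat F=P$, and \eqref{eq:key},
\[
(2\pi)^m\int(F-g)\overline\psi=\lambda^{-m-1}\int h(\xi/\lambda)M(\xi)\,d\xi\ge\lambda^{-m-1}\bigl(a\lambda^m-C_m\|h\|_\infty N\lambda^k\bigr).
\]
Take $\lambda=CN^{1/(m-k)}$ with $C$ large, so that the right side is at least $a/(2\lambda)$. With $p'$ the conjugate exponent, the Hausdorff--Young inequality gives $\|\psi\|_{p'}\lesssim\|\hat\psi\|_p\lesssim\lambda^{m/p}$. H\"older's inequality now gives $\|F-g\|_{L^p([-5,5]^m)}\gtrsim\lambda^{-1-m/p}$.
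\end{proof}

\subsection{The Upper Bound}
We expand the target in a series of cheap terms, keep the largest ones, and sample the rest. The sampling step is due to Maurey \cite{Pi}, and its combination with keeping the largest terms is as in DeVore and Temlyakov \cite{DT}. Suppose $h=\sum_lh_l$ in $L^2$ with $S=\sum_l\|h_l\|<\infty$. The random function that equals $Sh_l/\|h_l\|$ with probability $\|h_l\|/S$ has mean $h$ and norm $S$. Averaging $N$ independent copies shows that some linear combination of $N$ of the $h_l$ is within $SN^{-1/2}$ of $h$. Applying this to the tail of the series, some linear combination of $2N$ of the $h_l$ has error at most
\begin{equation}\label{eq:maurey}
N^{-1/2}\sum_{l>N}\|h_l\| .
\end{equation}

In this subsection $m>k$, and $X$ is a measurable subset of $[-1,1]^m$.

\begin{defn}[Atom, piece]
An atom is an $L^2(X)$ limit of $k$-HHs with at most $C_k$ terms, where the constant $C_k$ is fixed in the next proof. A piece of weight $b$ is a $k$-dimensional function that equals $\sum_{l\ge1}\beta_l$ in $L^2(X)$, for atoms $\beta_l$ with $\|\beta_l\|\le b\,l^{-5/2}$.
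\end{defn}

Scalar multiples of atoms are atoms, and a piece of weight $b$ has norm at most $2b$.

\begin{lem}\label{lem:profile}
There is a continuous seminorm $\|\cdot\|_*$ on $\mathcal S(\R^k)$ with the following property. Let $A:\R^m\to\R^k$ be linear and onto, with $\|h\circ A\|_{L^2(X)}\le a\|h\|_{L^2(\R^k)}$ for all $h$. Then for every real $\phi\in\mathcal S(\R^k)$, the function $\phi\circ A$ is a piece of weight $a\|\phi\|_*$.
\end{lem}

\begin{proof}
We first show that $(\ell\mathbf 1_\Pi)\circ A$ is an atom whenever $\ell$ is affine and $\Pi\subset\R^k$ is a polytope with at most $2k+2$ facets. Triangulate $\Pi$ into a number of simplices bounded in terms of $k$. The barycentric coordinates $a_0,\dots,a_k$ of a simplex sum to $1$, so $\prod_{i=0}^k(1-\mathbf 1_{a_i>0})=0$. Expanding this product writes the indicator of the open simplex as a signed sum of products $\prod_{i\in I}\mathbf 1_{a_i>0}$ with $|I|\le k$. Almost everywhere,
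\[
\ell\prod_{i\in I}\mathbf 1_{a_i>0}=\lim_{\eps\downarrow0}\frac{\max\{\eps\ell,\,-a_i\ (i\in I)\}-\max\{0,\,-a_i\ (i\in I)\}}{\eps}.
\]
The quotient is a $k$-HH with two terms and is dominated by $|\ell|$. This proves the claim and fixes $C_k$.

Now consider a unit cube $z+[0,1]^k$ with $z\in\Z^k$. Multiplying $\phi$ by a translate of a fixed cutoff and taking a Fourier series gives, on this cube,
\[
\phi(y)=\sum_{\omega\in\Z^k}c_{z,\omega}\cos(\omega\cdot y+\vartheta_{z,\omega}).
\]
For every $L$, the quantity $\sup_{z,\omega}(1+|z|+|\omega|)^L|c_{z,\omega}|$ is bounded by a continuous seminorm of $\phi$.

Each cosine is a function of one coordinate $e\cdot y$ with $|e|=1$, which ranges over an interval of length at most $\sqrt k$. Let $\Lambda_r$ be its piecewise linear interpolant on $2^r$ equal subintervals, and put $\Lambda_{-1}=0$. The interpolation error is $O(|\omega|^24^{-r})$. So $\Lambda_r-\Lambda_{r-1}$, restricted to the cube, is a sum of $2^r$ terms $\ell\mathbf 1_\Pi$ of $L^2$ norm $O((1+|\omega|)^22^{-5r/2})$. Here $\Pi$ is the intersection of the cube with a slab of width $O(2^{-r})$.

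Summing over $z,\omega,r$ expands $\phi$ in an absolutely convergent series in $L^2(\R^k)$. For a suitable seminorm, the number of terms of norm greater than $t$ is at most
\[
C\sum_{z,\omega}\bigl(|c_{z,\omega}|(1+|\omega|)^2/t\bigr)^{2/5}\le(\|\phi\|_*/t)^{2/5}.
\]
Hence the $l$-th largest term has norm at most $\|\phi\|_*l^{-5/2}$. It remains to compose with $A$.
\end{proof}

Next we split a rescaled bump into pieces, in the spirit of ridgelet expansions \cite{Ca}. Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$.

\begin{lem}\label{lem:block}
Let $B\ge1$, and let $\mathcal U$ be a bounded set of real functions in $\mathcal S(\R^m)$ with spectra in $\{1/B\le|\xi_1|\le B\}$. Let $u\in\mathcal U$ and $s_1,\dots,s_m\in(0,1]$, and put
\[
\sigma=s_{k+1}\cdots s_m,\qquad b=\sigma\sqrt{s_1\cdots s_k}.
\]
Then $u(x_1/s_1,\dots,x_m/s_m)$ is a sum in $L^2(X)$ of pieces whose weights $b_\nu$ satisfy
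\[
\sup_\nu b_\nu\lesssim b,\qquad\sum_\nu b_\nu^\kappa\lesssim\sigma^{-1}b^\kappa\quad\text{for each }\kappa\in(0,1].
\]
The constants depend only on $\mathcal U,B,m,k$ and $\kappa$.
\end{lem}

\begin{proof}
Put $y_i=x_i/s_i$ and write $y=(y_1,y',y'')\in\R\times\R^{k-1}\times\R^{m-k}$. The functions $U(y)=u(y)\prod_{i>k}\chi_0(s_iy_i)$ form a bounded subset of $\mathcal S$, and $U(y)=u(y)$ when $x\in X$. Let $\tilde U(\tau,y',\omega)$ be the Fourier transform of $U$ in $y_1$ and $y''$. It vanishes unless $1/B\le|\tau|\le B$.

Fix such a $\tau$ and fix $y'$. The transform of $U$ in $y_1$ alone is a smooth function of $y''$ supported in $\{|y_i|\le2/s_i,\ i>k\}$. Expand it in a Fourier series on the larger box $\{|y_i|\le\pi B/(|\tau|s_i),\ i>k\}$. The frequencies are $\tau\theta_\nu$, where $\theta_\nu=(s_i\nu_i/B)_{i>k}$ and $\nu\in\Z^{m-k}$. Inverting the transform in $y_1$ gives, for $x\in X$,
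\[
u(y)=\sigma\sum_\nu\phi_\nu(y_1+\theta_\nu\cdot y'',\,y'),
\]
where
\[
\phi_\nu(t,y')=\frac1{2\pi}\int\Bigl(\frac{|\tau|}{2\pi B}\Bigr)^{m-k}\tilde U(\tau,y',\tau\theta_\nu)\,e^{i\tau t}\,d\tau .
\]
The $\phi_\nu$ are real. Since $1/B\le|\tau|\le B$ in the integral, each Schwartz seminorm of $\phi_\nu$ is $O((1+|\theta_\nu|)^{-L})$ for every $L$.

Let $A_\nu x=(y_1+\theta_\nu\cdot y'',y')$. Integrating first in $x_1,\dots,x_k$ shows that
\[
\|h\circ A_\nu\|^2_{L^2(X)}\le2^{m-k}s_1\cdots s_k\|h\|_{L^2(\R^k)}^2 .
\]
By Lemma \ref{lem:profile}, the $\nu$-th term is a piece of weight $b_\nu\lesssim b(1+|\theta_\nu|)^{-L}$, for every $L$. Finally $\sum_\nu(1+|\theta_\nu|)^{-L\kappa}\lesssim\sigma^{-1}$ once $L\kappa\ge2(m-k)$.
\end{proof}

For $N\ge2$ define
\[
\rho_N(\alpha)=\begin{cases}N^{-\alpha}&\text{if }\alpha<2,\\ N^{-2}(\log N)^{5/2}&\text{if }\alpha=2,\\ N^{-2}&\text{if }\alpha>2.\end{cases}
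\]

\begin{lem}\label{lem:upper}
Let $\alpha=\alpha(m,k)$. In $L^2([-\frac12,\frac12]^m)$, the function $\max\{0,x_1,\dots,x_m\}$ is within $O(N^{-\alpha})$ of a sum of $N$ $k$-dimensional functions, and within $O(\rho_N(\alpha))$ of a $k$-HH with $N$ terms.
\end{lem}

\begin{proof}
Put $x_0=0$ and $X=\{x:|x_i-x_{i'}|\le1\text{ for }0\le i,i'\le m\}$. This set contains $[-\frac12,\frac12]^m$. For a permutation $\pi$ of $\{0,\dots,m\}$, the linear change of coordinates $x\mapsto(x_{\pi(i)}-x_{\pi(0)})_{i=1}^m$ maps $X$ onto itself. It therefore preserves volume, pieces and weights.

\emph{Step 1: decomposition by scales.} Let $\Theta=\mathbf 1_{(0,\infty)}$. Let $\Theta_0$ be its convolution with a real Schwartz function whose Fourier transform is compactly supported and equals $1$ near $0$. Then $\eta(t)=\Theta_0(t)-\Theta_0(t/2)$ is a Schwartz function with spectrum in some set $\{1/B\le|\tau|\le B\}$. Put $\Theta_j(t)=\eta(2^jt)$ for $j\ge1$. The partial sums $\sum_{j=0}^J\Theta_j=\Theta_0(2^J\cdot)$ are uniformly bounded and differ from $\Theta$ by $O(2^{-J})$ in $L^1$. Insert them into the product in
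\[
\max_{0\le i\le m}x_i=\int_\R\Bigl(\Theta(t)-\prod_{i=0}^m\Theta(t-x_i)\Bigr)dt
\]
and let $J\to\infty$. With uniform convergence of the sums over $\{0,\dots,J\}^{m+1}$, we get
\[
\max_{0\le i\le m}x_i=S(x)-\sum_{j\in\Z_{\ge0}^{m+1}\setminus\{0\}}G_j(x),\qquad G_j(x)=\int_\R\prod_{i=0}^m\Theta_{j_i}(t-x_i)\,dt,
\]
where $S$ is smooth.

For a given $j\ne0$, relabel the indices so that $j_0\ge j_1\ge\dots\ge j_m$. Put $s_i=2^{-j_i}$ and $y_i=(x_i-x_0)/s_i$. The substitution $t=x_0+s_0v$ gives
\begin{equation}\label{eq:G}
G_j=s_0\int_\R\eta(v)\prod_{i=1}^m\eta_i\Bigl(\frac{s_0}{s_i}v-y_i\Bigr)dv,
\end{equation}
where $\eta_i=\eta$ if $j_i\ge1$ and $\eta_i=\Theta_0$ if $j_i=0$.

If $j_1=0$, every derivative of $G_j$ is $O(2^{-j_0})$. These terms sum to a smooth function, which we absorb into $S$. If $j_1\ge1$, multiply \eqref{eq:G} by $\chi_0(y_i)$ for each $i$ with $j_i=0$. This changes nothing on $X$ and gives $G_j=s_0u_j(y)$. Since $s_0/s_i\le1$ and $\eta\in\mathcal S$, the $u_j$ form a bounded subset of $\mathcal S(\R^m)$. Since $\eta_1=\eta$, their spectra lie in $\{1/B\le|\xi_1|\le B\}$. So Lemma \ref{lem:block} splits $G_j$ into pieces.

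\emph{Step 2: the weights.} Call $q=j_{k+1}+\dots+j_m$ the \emph{level} of $j$ and of its pieces, so that $\sigma=2^{-q}$. Put $\mu=q/(m-k)$ and $\gamma=\alpha+\frac12=1+\frac{k+2}{2(m-k)}$. Since $j_0,\dots,j_k\ge\mu$,
\[
s_0\sigma\sqrt{s_1\cdots s_k}\le2^{-(j_0-\mu)}\,2^{-q-\mu(1+k/2)}=2^{-(j_0-\mu)}\,2^{-\gamma q}.
\]
If $q$ and $r=\lfloor j_0-\mu\rfloor$ are given, every entry of $j$ is within $m(r+1)$ of $\mu$. So there are $O((r+1)^{m+1})$ such $j$. Summing over $r\ge0$, the weights $b$ of all the pieces of level $q$ satisfy, for each $\kappa\in(0,1]$,
\begin{equation}\label{eq:level}
\sup_{\text{level }q}b\lesssim2^{-\gamma q},\qquad\sum_{\text{level }q}b^\kappa\lesssim2^{q(1-\gamma\kappa)} .
\end{equation}

On $X$ the smooth function $S$ is a sum of terms $c_\omega\cos(\omega\cdot x+\vartheta_\omega)$ over $\omega\in\Z^m$, with rapidly decreasing $c_\omega$. Apply Lemma \ref{lem:profile} to each term, taking $A$ with orthonormal rows whose span contains $\omega$, and $\phi$ a cosine times a fixed cutoff. This gives pieces with rapidly decreasing weights. We assign them level $0$, and \eqref{eq:level} remains true. Since $\gamma>1$, the case $\kappa=1$ shows that the series of all pieces and the series of all their atoms converge absolutely. Both may therefore be reordered.

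\emph{Step 3: counting.} For $t>0$, \eqref{eq:level} gives
\[
\Sigma_\kappa(t):=\sum_{b>t}(b/t)^\kappa\lesssim t^{-\kappa}\sum_{q\ge0:\ 2^{\gamma q}\le C/t}2^{q(1-\gamma\kappa)}\lesssim
\begin{cases}t^{-1/\gamma}&\text{if }\gamma\kappa<1,\\ t^{-\kappa}\log(2+1/t)&\text{if }\gamma\kappa=1,\\ t^{-\kappa}&\text{if }\gamma\kappa>1.\end{cases}
\]
The number of pieces of weight greater than $t$ is at most $\Sigma_{1/(2\gamma)}(t)\lesssim t^{-1/\gamma}$. So the $l$-th heaviest piece has norm $O(l^{-\gamma})$, and \eqref{eq:maurey} gives error $O(N^{1/2-\gamma})=O(N^{-\alpha})$ with $2N$ pieces.

A piece of weight $b$ has at most $(b/t)^{2/5}$ atoms of norm greater than $t$, and none if $b\le t$. So there are at most $\Sigma_{2/5}(t)$ such atoms in total. For $\kappa=2/5$ the three cases above are $\alpha<2$, $\alpha=2$ and $\alpha>2$. In these cases the $l$-th largest atom has norm $O(l^{-\gamma})$, $O((\log(l+1)/l)^{5/2})$ and $O(l^{-5/2})$, respectively. By \eqref{eq:maurey}, $2N$ atoms give error $O(\rho_N(\alpha))$, and hence so do $2C_kN$ hinges. Dividing $N$ by a constant finishes the proof.
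\end{proof}

\subsection{The Approximation Rate}
Combining the two bounds gives our main theorem.

\begin{thm}\label{thm:main}
Let $\Omega\subset\R^n$ be bounded, open and convex. Let $f$ be a CPWL function of order $m$ on $\Omega$, let $1\le k<m$, and put $\alpha=\frac{m+2}{2(m-k)}$. Let $D_N$ be the $L^2(\Omega)$ distance from $f$ to the sums of $N$ $k$-dimensional functions, and let $E_N$ be its distance to the $k$-HHs with $N$ terms. Then for all $N\ge2$,
\[
D_N\asymp N^{-\alpha}\qquad\text{and}\qquad N^{-\alpha}\lesssim E_N\lesssim\rho_N(\alpha),
\]
with constants depending only on $f,\Omega,k$. In particular, $E_N\asymp N^{-\alpha}$ whenever $4k<3m-2$.
\end{thm}

\begin{proof}
The lower bounds follow from Lemma \ref{lem:lower} with $p=2$, together with $E_N\ge D_{N+1}$.

For the upper bounds, write $f$ on $\Omega$ as a finite sum of proper hinges of orders $j\le m$. Those with $j\le k$ are represented exactly with a bounded number of terms. A proper hinge with $j>k$ has the form $l_0\pm c\max\{0,a_1,\dots,a_j\}$, where $a=(a_1,\dots,a_j)$ is an affine map onto $\R^j$. Choose $c$ so large that $a(\Omega)\subset[-\frac12,\frac12]^j$. Composition with $a$ is bounded from $L^2([-\frac12,\frac12]^j)$ to $L^2(\Omega)$, and it preserves $k$-order hinges and $k$-dimensional functions. Now share the remaining terms equally among these hinges and apply Lemma \ref{lem:upper} to each. By \eqref{eq:alpha} we have $\alpha(j,k)\ge\alpha$, so $N^{-\alpha(j,k)}\le N^{-\alpha}$ and $\rho_N(\alpha(j,k))\lesssim\rho_N(\alpha)$.
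\end{proof}

For Lu's pyramid on $(-2,2)^n$ with $n\ge3$, the theorem says that an $(n-2)$-HH with $N$ terms has error at least $cN^{-(n+2)/4}$, and that even an $(n-1)$-HH has error at least $cN^{-(n+2)/2}$. Since $D_N\asymp N^{-\alpha}$, no argument that uses only the low dimensionality of hinges can improve these exponents.

\section{Implications for Universal Approximation of ANNs}
A one-hidden-layer network with units $\sigma(w^\top x+b)$ computes a sum of $1$-dimensional functions. A one-hidden-layer network of rank-$r$ maxout units computes an $(r-1)$-HH. Theorem \ref{thm:main} therefore determines, in fixed dimension $d\ge4$, how the width needed for the maximum depends on the accuracy. The weight bound assumed in \cite{SRV} is not needed.

\begin{cor}
Consider one-hidden-layer networks that approximate $\max\{x_1,\dots,x_d\}$ within $\eps$ in $L^2([0,1]^d)$, with $d$ fixed and $\eps\to0$.
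\begin{enumerate}
\item For $d\ge3$ and any locally bounded Borel activation, the width is at least $c_d\,\eps^{-2(d-2)/(d+1)}$. For $d\ge4$, ReLU networks attain this order.
\item For maxout units of rank $2\le r<d$, the width is at least $c_d\,\eps^{-2(d-r)/(d+1)}$. This order is attained when $4r<3d-1$.
\end{enumerate}
\end{cor}

\begin{proof}
The target is a proper hinge of order $m=d-1$ whose apex meets $(0,1)^d$. Apply Theorem \ref{thm:main} with $k=1$ and with $k=r-1$. A $1$-HH with $N$ terms is a ReLU network of width $N+2$.
\end{proof}

Lu \cite{Lu} also showed that a finite sum of low-dimensional functions cannot approximate an integrable function on all of $\R^n$ better than the zero function does. Our lemmas give the exact speed at which approximation fails as the domain grows, for every order $k<n$.

\begin{thm}\label{thm:domain}
Let $1\le k<n$, let $f\in L^2(\R^n)$ be real and nonzero, and let $0<\delta<1$. Let $N(R)$ be the least number of terms of a $k$-HH $g$ with
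\[
\|f-g\|_{L^2([-R,R]^n)}\le\delta\|f\|_{L^2(\R^n)} .
\]
Then $N(R)\asymp R^{n-k}$ as $R\to\infty$, with constants depending only on $f,\delta,k$. The same holds for sums of $k$-dimensional functions.
\end{thm}

\begin{proof}
Normalize $\|f\|_2=1$. For the lower bound, choose $\eps>0$ with $\frac{1-3\eps}{1+3\eps}>\delta$. Choose $\varphi\in C_c^\infty$ with $\|f-\varphi\|_2\le\eps$, and $\Lambda\ge1$ with $(2\pi)^{-n}\int_{\|\xi\|_\infty>\Lambda}|\hat\varphi|^2\le\eps^2$.

Given a sum $g$ of $N$ $k$-dimensional functions, take $M$ from Lemma \ref{lem:key} with $\lambda=\Lambda R/8$, and put $\hat\psi(\xi)=M(R\xi/8)\hat\varphi(\xi)$. For large $R$ the function $\psi$ is supported in $[-R,R]^n$, and \eqref{eq:orth} holds as before. By Plancherel's theorem and \eqref{eq:key},
\[
\|\psi-\varphi\|_2^2\le\eps^2+C\|\hat\varphi\|_\infty^2\Lambda^kNR^{k-n}.
\]
If $N\le cR^{n-k}$ with $c$ small, then $\|\psi-f\|_2\le3\eps$. Hence
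\[
\|f-g\|_{L^2([-R,R]^n)}\ge\frac{|\int f\overline\psi|}{\|\psi\|_2}\ge\frac{1-3\eps}{1+3\eps}>\delta .
\]

For the upper bound, choose a real $u$ with $\hat u\in C_c^\infty(\{\xi_1\ne0\})$ and $\|f-u\|_2\le\delta/2$. Apply Lemma \ref{lem:block} with $m=n$, $X=[-1,1]^n$ and all $s_i=1/R$. It writes $u(Rx)$ as a sum of pieces of total weight $O(R^{-k/2})$. Sampling $N$ pieces, or $N$ atoms, gives error $O(R^{-k/2}N^{-1/2})$ in $L^2(X)$. After rescaling to $[-R,R]^n$ the error is $O((R^{n-k}/N)^{1/2})$. This is less than $\delta/2$ when $N$ is a large enough multiple of $R^{n-k}$.
\end{proof}

The cost in both results comes from having a single hidden layer. By the theorem of Brunck et al.\ \cite{BHRSY}, two hidden ReLU layers represent every CPWL function exactly. For the maximum and the pyramid, their size thus depends on neither $\eps$ nor $R$.

\section{Conclusion}
The order of a CPWL function was known to decide which GHH models represent it exactly. We have shown that it also fixes the rate at which sums of low-dimensional functions approximate it, namely $N^{-(m+2)/(2(m-k))}$ for all $1\le k<m$. When $4k<3m-2$, hinges achieve this rate, so arbitrary functions of $k$ linear forms gain only a constant factor over them. On growing domains the cost is $\Theta(R^{n-k})$ in both models, for every $k<n$.

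Our two bounds on $E_N$ do not match in the remaining range. They differ by a factor $(\log N)^{5/2}$ when $4k=3m-2$. When $4k>3m-2$, which includes $k=m-1$ for $m\ge3$, we have proved only $N^{-\alpha}\lesssim E_N\lesssim N^{-2}$. The exponent $2$ comes from the piecewise linear interpolation in Lemma \ref{lem:profile}, and we do not know whether it can be improved.

\end{document}
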